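# Exact Matching in Correlated Attributed Networks: The Threshold in Every Dimension and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the node correspondence between two correlated Contextual Stochastic Block Models. Yang and Chung showed that exact matching is possible once the edge signal and the attribute signal together exceed $\log n$. Their theorem requires a sparse parent graph and either high-dimensional or well-separated attributes, and their estimator searches over all permutations. We determine the threshold for every attribute dimension, every mean vector, and all edge probabilities bounded away from one. We also attain it in polynomial time whenever the mutual information between the two attribute vectors of a node, given their mean, is at least $(1+\epsilon)\log(np)$, where $p$ is the within-community edge probability. For graphs of degree $n^{o(1)}$, this covers the whole region in which attributes are needed for exact matching, with no further condition on the edge correlation. The method extends to any fixed number of communities and yields efficient exact community recovery.

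## I. Introduction

A second network on the same users can reveal communities that one network leaves ambiguous. When identities are hidden, the natural way to combine the networks is to match their nodes first. Yang and Chung [1] studied this approach for networks whose edges and Gaussian attributes are both correlated. In the notation below, their main theorem [1, Theorem 5] gives exact matching when

$$ns^2\frac{p+q}{2}+\frac d4\log\frac1{1-\rho^2}\ge(1+\epsilon)\log n, \tag{1}$$

provided that $q=\Theta(p)$ and

$$p=O\big(e^{-(\log\log n)^3}\big),\qquad\text{and}\qquad R\ge2\log n+\omega(1)\ \text{ or }\ d=\omega(\log n). \tag{2}$$

Their estimator takes factorial time. In [1, Section V] they conjecture that the condition on $R$ and $d$ is unnecessary. They also ask for a polynomial-time algorithm and for an extension to more communities.

We prove the conjecture, with a converse in every dimension. We give a polynomial-time algorithm under an explicit condition on the attributes, and we extend the matching results to general block models.

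### A. Models

**1) General attributed model.** Fix means $m_1,\dots,m_n\in\mathbb R^d$, symmetric edge probabilities $p_{ij}$ with $p_{ii}=0$, and parameters $s\in[0,1]$ and $\rho\in[0,1)$. A parent graph contains each pair $\{i,j\}$ independently with probability $p_{ij}$. Two independent subsamples, each retaining every edge with probability $s$, have adjacency matrices $A$ and $B'$. Node $i$ carries the attributes

$$x_i=m_i+z_i,\qquad y_i'=m_i+\rho z_i+\sqrt{1-\rho^2}\,z_i',$$

where the $z_i,z_i'$ are independent $\mathcal N(0,I_d)$ vectors, independent of the edges. For an independent uniform permutation $\pi_*$, put $B_{\pi_*(i)\pi_*(j)}=B'_{ij}$ and $y_{\pi_*(i)}=y'_i$. We observe $G_1=(A,(x_i))$ and $G_2=(B,(y_i))$.

**2) Correlated Gaussian Mixture Models (CGMMs).** There are no edges, and $m_i=\sigma_i\mu$ for labels $\sigma_i\in\{\pm1\}$ and a vector $\mu$ with $\|\mu\|^2=R\ge0$.

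**3) Correlated Contextual Stochastic Block Models (CCSBMs).** The labels are independent and uniform, $\mu$ is uniform on the sphere $\|\mu\|^2=R$, and $m_i=\sigma_i\mu$. For $i\ne j$, we take $p_{ij}=p$ if $\sigma_i=\sigma_j$ and $p_{ij}=q$ otherwise, where $0\le q\le p$.

All parameters may depend on $n$. Estimators know the scalar parameters, but not the labels or the means. *Exact matching* means finding $\pi_*$ with probability $1-o(1)$. *Exact community recovery* means finding $\sigma$, up to a global sign, with probability $1-o(1)$.

### B. Prior Works

**1) Matching correlated random graphs.** Wu, Xu and Yu [2] found the exact matching threshold for correlated Erdős–Rényi graphs, including dense ones. Rácz and Sridhar [3] found it for two-community block models of logarithmic degree. At that degree, the efficient algorithms of [4], [5] require $s^2$ to exceed Otter's constant, about $0.338$. For Erdős–Rényi graphs of polynomial degree, any constant correlation suffices [6].

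**2) Database alignment.** For centered Gaussian attributes without edges, the threshold is $\frac d4\log\frac1{1-\rho^2}\approx\log n$ [7], [8]. Finite alphabets are treated in [9].

**3) Attributed graph matching.** The closest works are [1] and its community-free predecessor [10]. Both use the $k$-core estimator, which requires exhaustive search. Sharp thresholds for Gaussian edge weights and centered attributes with $d=\omega(\log n)$ appear in [11], [12], also through exhaustive search. The efficient relaxation proposed in [11] is not shown to reach the threshold. Efficient algorithms are known in a different model, whose attributes are pre-aligned nodes [13].

**4) Community recovery.** The thresholds for one Gaussian mixture and for one contextual block model are given in [14] and [15]. The threshold for two correlated block models without attributes is given in [16].

### C. Our Contributions

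Define

$$\Gamma=\frac d4\log\frac1{1-\rho^2},\qquad h(t)=t(1-\sqrt t)^2,\qquad \Lambda=ns^2\,\frac{h(p)+h(q)}2 .$$

Here $2\Gamma$ is the mutual information between $x_i$ and $y_i'$ given $m_i$. We show that the exact matching threshold for CCSBMs is $\Lambda+\Gamma=\log n$. For $p=o(1)$ this is asymptotically the boundary in (1). Table I compares the results.

**Table I. Exact matching in CCSBMs.**

| | Yang and Chung [1] | This paper |
|---|---|---|
| Attributes | $R\ge2\log n+\omega(1)$ or $d=\omega(\log n)$ | any $R$ and $d$ |
| Density | $p=O(e^{-(\log\log n)^3})$, $q=\Theta(p)$ | $p$ bounded away from $1$ |
| Converse | needs $1\ll d=O(\log n)$, or restricts $\rho$ and loses $\log d$ | sharp for all $d$ and $\rho$ |
| Running time | $\Theta(n!)$ | polynomial if $2\Gamma\ge(1+\epsilon)\log(np)$ |
| Communities | two | any fixed number, if sparse with comparable degrees |

### D. Notation

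"With high probability" (w.h.p.) means with probability $1-o(1)$. Polynomial time means polynomially many arithmetic operations in $n$ and $d$. The numbers $\epsilon,\eta\in(0,1)$ are constants, and $\bar p=\max_{i,j}p_{ij}$. We often use the inequality $d\rho^2\le4\Gamma$.

In the proofs we relabel $G_2$ so that $\pi_*=\mathrm{id}$. The support of a permutation $\pi$ is its set of non-fixed points, and $|\pi|$ is the size of the support. At most $n^k$ permutations have $|\pi|=k$. We set

$$\theta=\frac{\rho}{2(1-\rho^2)},\qquad Q_\pi=\sum_i\langle x_i,y_{\pi(i)}-y_i\rangle .$$

## II. Correlated Gaussian Mixture Models

### A. Exact Matching

As in [1], let $\hat\pi$ minimize $\sum_i\|x_i-y_{\pi(i)}\|^2$. This is a linear assignment problem.

**Theorem 1 (Achievability for Exact Matching).** *For all $d\ge1$ and all means $m_1,\dots,m_n$,*

$$\mathbb P(\hat\pi\ne\pi_*)\le\sum_{k=2}^n\big(ne^{-\Gamma}\big)^k .$$

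*In particular, $\hat\pi$ achieves exact matching in CGMMs whenever $\Gamma\ge\log n+\omega(1)$.*

This removes the conditions on $\mu$ and $d$ from [1, Theorem 1]. The converse is the case $p=q=0$ of Theorem 3.

### B. Exact Community Recovery

**Corollary 1 (Achievability for Exact Community Recovery).** *In CGMMs, exact community recovery is possible in polynomial time if $\Gamma\ge\log n+\omega(1)$ and*

$$R\ge(1+\epsilon)\frac{1+\rho}2\Big(1+\sqrt{1+\tfrac{2d}{n\log n}}\Big)\log n .$$

Thus a second database lowers the required signal by the factor $(1+\rho)/2$ also when $d=\Theta(\log n)$. In that regime the conditions of [1, Theorem 3] give no gain.

## III. Correlated Contextual Stochastic Block Models

### A. Exact Matching

**Theorem 2 (Achievability for Exact Matching).** *Consider CCSBMs with $p\le1-\eta$ and*

$$\Lambda+\Gamma\ge(1+\epsilon)\log n. \tag{3}$$

*(i) Exact matching is possible.*

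*(ii) Exact matching is possible in polynomial time if, in addition,*

$$2\Gamma\ge(1+\epsilon)\log(np). \tag{4}$$

**Theorem 3 (Impossibility for Exact Matching).** *Consider CCSBMs with $p\le1-\eta$ and $\Lambda+\Gamma\le(1-\epsilon)\log n$. Every estimator finds $\pi_*$ with probability $o(1)$, even if it is given $\sigma$ and $\mu$.*

**Remark 1 (Range of the Efficient Algorithm).** If $\Lambda\le\log n$, then (3) forces $\Gamma\ge\epsilon\log n$, so (4) is automatic for $np\le n^\epsilon$. If $\Lambda\le\frac12\log n$, then (4) is automatic at every density. For $p=\Theta(\log n/n)$, it asks only for mutual information slightly above $\log\log n$, and the running time is $O(n^2d+n^3\log n)$ w.h.p. The case $p=q$, $R=0$ gives an efficient algorithm for the model of [10].

**Remark 2 (Dense Graphs).** By Theorem 3, condition (1) is not sufficient for constant $p$. The correction $(1-\sqrt p)^2$ agrees with the Erdős–Rényi threshold of [2].

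For the next result, call the general model a *block model* if $m_i$ and $p_{ij}$, for $i\neq j$, depend only on the blocks of $i$ and $j$ in some partition of $[n]$.

**Theorem 4 (General Means and Edge Probabilities).** *In the general model, let $D=\min_i\sum_jp_{ij}$. Assume $\bar p=o(1)$ and $D\ge\eta n\bar p$.*

*(i) If $s^2D+\Gamma\ge(1+\epsilon)\log n$, exact matching is possible without knowledge of $(m_i)$ or $(p_{ij})$ beyond $D$ and $\bar p$. It is possible in polynomial time if also $\Gamma\ge(1+\epsilon)\log(n\bar p)$.*

*(ii) In a block model whose blocks all have at least $\eta n$ nodes, if $s^2D+\Gamma\le(1-\epsilon)\log n$, every estimator finds $\pi_*$ with probability $o(1)$.*

### B. Exact Community Recovery

**Corollary 2 (Achievability for Exact Community Recovery).** *Fix $a>b>0$, $c'>0$ and $s\in(0,1]$. Consider CCSBMs with*

$$p=\frac{a\log n}n,\qquad q=\frac{b\log n}n,\qquad \frac{R_\rho^2}{R_\rho+d/n}=c'\log n,\quad\text{where }R_\rho=\frac{2R}{1+\rho}.$$

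*If (1) holds and $(1-(1-s)^2)(\sqrt a-\sqrt b)^2+c'>2$, exact community recovery is possible. It is possible in polynomial time if also $2\Gamma\ge(1+\epsilon)\log\log n$, which is automatic when $s^2(a+b)/2\le1$.*

For example, take $a=6$, $b=1$, $s=\rho=\frac12$, $d=\lceil3\log n\rceil$ and $c'=\frac23$, so that $R\sim\frac12\log n$. Then $\Lambda\approx0.875\log n$ and $\Gamma\approx0.216\log n$, so neither source alone permits exact matching. One network does not permit exact community recovery [15], condition (2) fails, and $s^2$ is below Otter's constant. Our algorithm recovers both $\pi_*$ and the communities in polynomial time.

## IV. Outline of the Proof

### A. Proof Sketch of Theorem 1

We bound $\mathbb Ee^{\theta Q_\pi}$ directly. At our value of $\theta$, the exponent of the Gaussian integral is minus a sum of squares, whatever the means are. Hence zero means are the worst case, and no truncation is needed.

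### B. Proof Sketch of Theorem 2

The efficient algorithm has three steps.

1. **Screening.** An attribute test accepts almost all true pairs and accepts a false pair with probability $e^{-(2-o(1))\Gamma}$. Each node may still have many candidates.
2. **Comparing neighborhoods.** A pair of nodes is accepted if their neighborhoods contain many disjoint pairs that pass the test. Under (4), this matches all but $o(n)$ nodes.
3. **Refinement.** We repeatedly solve a linear assignment problem whose score combines attributes with common neighbors under the current matching. Under (3), each round halves the number of errors.

For part (i), exhaustive search replaces the first two steps.

Comparing neighborhoods by bipartite matching is an idea of [17], where the test uses degree profiles. Refinement that contracts an arbitrary error set appears in [18], and iterated linear assignment is analyzed in [19]. The separate treatment of small and large supports follows [2]. The work here is to show that these steps reach the joint threshold (3), at which polynomially many nodes may have no common edge at all.

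## V. Discussion and Open Problems

**1) Weak attributes.** We do not show that (4) is necessary for efficient matching. Removing it entirely would require matching Erdős–Rényi graphs efficiently at polynomially small correlation.

**2) Boundary cases.** Theorems 2 and 3 do not cover $p\to1$, and they do not describe the window $\Lambda+\Gamma=(1+o(1))\log n$.

**3) Multiple networks.** With three or more networks, the refinement step becomes a multi-way assignment problem, and an efficient substitute would be needed.

## VI. Proof of Theorem 1: Achievability of Exact Matching in CGMMs

**Lemma 1.** *For all means and every permutation $\pi$, we have $\mathbb Ee^{\theta Q_\pi}\le e^{-|\pi|\Gamma}$.*

For zero means this is the bound underlying [7], [8].

*Proof.* The $d$ coordinates are independent, so it suffices to take $d=1$. Let $k=|\pi|$. Restricting to the support of $\pi$ gives vectors $x,y,m\in\mathbb R^k$ and a permutation matrix $P$ with zero diagonal such that $Q_\pi=x^\top(P-I)y$. Then

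$$\mathbb Ee^{\theta Q_\pi}=c_k\int\exp\Big(-\frac{\Psi_m(x,y)}{2(1-\rho^2)}\Big)dx\,dy,$$

where $c_k$ is the normalizing constant of the density of $(x,y)$ and

$$\begin{aligned}\Psi_m&=\|x-m\|^2+\|y-m\|^2-2\rho\langle x-m,y-m\rangle+\rho\,x^\top(I-P)y\\&=\tfrac12\|x-y\|^2+\tfrac{1-\rho}2\|x+y-2m\|^2+\tfrac\rho2\|x-Py\|^2 .\end{aligned}$$

The quadratic part of $\Psi_m$ is the positive definite form $\Psi_0=\|x\|^2+\|y\|^2-2\rho\,x^\top Ky$, where $K=(I+P)/2$. Thus $\Psi_m$ is a translate of $\Psi_0$ plus the constant $\min\Psi_m$. This constant is nonnegative by the second line. The expectation is therefore at most its value at $m=0$, which is

$$(1-\rho^2)^{k/2}\det(I-\rho^2K^\top K)^{-1/2}.$$

The eigenvalues of $K^\top K=(2I+P+P^\top)/4$ lie in $[0,1]$ and sum to $k/2$. By concavity, $\log(1-\rho^2t)\ge t\log(1-\rho^2)$ for $t\in[0,1]$. So the determinant is at least $(1-\rho^2)^{k/2}$, and the expectation is at most $(1-\rho^2)^{k/4}$. ∎

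*Proof of Theorem 1.* A permutation $\pi$ can minimize the total squared distance only if $Q_\pi\ge0$. By Lemma 1 and Markov's inequality, this has probability at most $e^{-|\pi|\Gamma}$. Sum over $\pi\ne\mathrm{id}$. ∎

## VII. Proof of Theorems 2 and 4(i): Achievability of Exact Matching in CCSBMs

### A. The algorithm and the proof of Theorem 2

We work in the general model. Suppose the nodes are divided into *classes*, and the class of each node is known in both networks. There may be only one class. Let $\mathcal G$ be the set of class-preserving permutations.

Fix a constant $\gamma\in(0,1)$. Let $\hat p_{ij}\in[\gamma,1]$ be known symmetric numbers that depend only on the classes of $i$ and $j$ and satisfy $\hat p_{ij}\ge p_{ij}$. Then

$$p_{\pi(i)\tau(j)}\le\hat p_{ij}\qquad\text{for all }\pi,\tau\in\mathcal G. \tag{5}$$

Define

$$w_{ij}=\tfrac12\log\frac1{\hat p_{ij}},\qquad M=\tfrac12\log\frac1\gamma,\qquad\lambda=\min_i\ s^2\sum_jp_{ij}\big(1-\sqrt{\hat p_{ij}}\big)^2,$$

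so that $0\le w_{ij}\le M$. Our score is

$$F(\pi,\tau)=\theta\sum_i\langle x_i,y_{\pi(i)}\rangle+\sum_{i,j}w_{ij}A_{ij}B_{\pi(i)\tau(j)},$$

where the second sum is over ordered pairs. For fixed $\tau$, maximizing $F(\cdot,\tau)$ over $\mathcal G$ is a linear assignment problem. We assume, for constants $C,\kappa>0$, that

$$n\bar ps^2\le C\log n,\qquad\lambda+\Gamma\ge(1+4\kappa)\log n. \tag{6}$$

**Proposition 1 (Refinement).** *Under (6), there is a constant $\delta\in(0,1)$ such that the following hold w.h.p.*

*(a) Every maximizer of $F(\pi,\pi)$ over $\mathcal G$ has $|\pi|\le\delta n$.*

*(b) For every $\tau\in\mathcal G$ with $|\tau|\le\delta n$, every maximizer $\pi$ of $F(\cdot,\tau)$ over $\mathcal G$ has $|\pi|\le|\tau|/2$.*

**Definition 1 (Screening Rule).** A screening rule of level $\beta$ consists of a fixed set $W_0$ of $o(\log n)$ nodes and a polynomial-time test, built from $(x_l)_{l\in W_0}$, that declares two vectors *compatible* or not. W.h.p. over these reference vectors, the following must hold conditionally on them, uniformly over distinct $u,v\notin W_0$:

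$$\mathbb P(x_u,y_u\text{ compatible})=1-o(1),\qquad\mathbb P(x_u,y_v\text{ compatible})\le\beta .$$

**Lemma 2 (Screening).** *Suppose $\Gamma\to\infty$ and $\Gamma=O(\log n)$. For arbitrary means there is a screening rule of level $e^{-(1-o(1))\Gamma}$. For means $\pm\mu$ there is one of level $e^{-(2-o(1))\Gamma}$. Neither rule uses the means.*

**Proposition 2 (Initialization).** *Suppose $n\bar ps^2\le C\log n$ and $\min_is^2\sum_jp_{ij}\ge c\log n$ for a constant $c>0$. Given a screening rule of level $\beta\le(n\bar p)^{-1-\epsilon/2}$, one can find in polynomial time a permutation $\tau\in\mathcal G$ with $|\tau|=o(n)$ w.h.p.*

*Proof of Theorem 2.* If $\Gamma\ge(1+\epsilon/2)\log n$, Theorem 1 proves both parts. Otherwise $\Gamma=O(\log n)$ and $\Lambda\ge\frac\epsilon2\log n$.

If $\Lambda>2\log n$, retain each observed edge independently with probability $\sqrt{2\log n/\Lambda}$. This changes only $s$, makes $\Lambda=2\log n$, and preserves (3) and (4). So we may assume $\Lambda\le2\log n$. Since $1-\sqrt p\ge\eta/2$,

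$$nps^2\le8\Lambda/\eta^2. \tag{7}$$

Hence the first part of (6) holds with $C=16/\eta^2$.

Condition on $\mu$ and $\sigma$. W.h.p. the two communities have different sizes, both $(\frac12+o(1))n$. Then $s^2\sum_jh(p_{ij})=\Lambda+o(\log n)$ for every $i$. Choose $\gamma$ so that $2C\sqrt\gamma=\epsilon/4$, and define the classes as follows.

- If $p-q\le\gamma$, use one class and $\hat p_{ij}=\max(p,\gamma)$.
- If $p-q>\gamma$, then $n(ps)^2\ge\gamma\Lambda\to\infty$. Lemma 7 recovers the partition of each graph w.h.p., and the unequal sizes show which parts correspond. Use the communities as classes, with $\hat p_{ij}=p$ within a community and $\max(q,\gamma)$ across. It suffices to analyze the procedure run with the true classes.

In both cases $0\le\hat p_{ij}-p_{ij}\le\gamma$ for $i\ne j$. Hence $(1-\sqrt{\hat p_{ij}})^2\ge(1-\sqrt{p_{ij}})^2-2\sqrt\gamma$, and so $\lambda\ge\Lambda-(\epsilon/4+o(1))\log n$. Thus (6) holds with $\kappa=\epsilon/8$.

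For part (i), start from a maximizer $\tau$ of $F(\pi,\pi)$. Replace $\tau$ by a maximizer of $F(\cdot,\tau)$, and repeat $\lceil\log_2n\rceil$ times. Proposition 1(b) holds for all $\tau$ simultaneously, so the result has no errors w.h.p.

For part (ii), note that $np\ge\Lambda\to\infty$, so (4) gives $\Gamma\to\infty$. Lemma 2 supplies a screening rule of level $e^{-(2-o(1))\Gamma}\le(np)^{-1-\epsilon/2}$. Proposition 2, with $c=\epsilon/4$, then gives a starting point for the same iteration in polynomial time. ∎

*Proof of Theorem 4(i).* Theorem 1 and edge thinning again reduce the problem to $\Gamma=O(\log n)$ and $\frac\epsilon2\log n\le s^2D\le2\log n$. Then $n\bar ps^2\le(2/\eta)\log n$. Use one class and $\hat p_{ij}=\gamma$, which is allowed since $\bar p=o(1)$. Now $\lambda=(1-\sqrt\gamma)^2s^2D$, so (6) holds for small $\gamma$. Conclude as above, using the first rule of Lemma 2. ∎

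### B. Lemmas for the analysis of the refinement

In this subsection $n\bar ps^2\le C\log n$. In particular $\bar ps\le\sqrt{\bar ps^2}\to0$. The letters $f,g$ denote unordered node pairs.

**Lemma 3.** *Let $\mathcal I$ be a set of ordered pairs $(f,g)$ with $f\ne g$, such that each node pair occurs in at most four elements of $\mathcal I$. Let $0\le c_{fg}\le2M$. Then, uniformly in these choices,*

$$\log\mathbb E\exp\Big(\sum_{\mathcal I}c_{fg}A_fB_g\Big)\le s^2\sum_{\mathcal I}(e^{c_{fg}}-1)p_fp_g+o(|\mathcal I|\bar ps^2).$$

*Proof.* Put $\chi_{fg}=(e^{c_{fg}}-1)A_fB_g$, so that the exponential equals $\prod_{\mathcal I}(1+\chi_{fg})$ and $0\le\chi_{fg}\le1/\gamma$. Join two elements of $\mathcal I$ when they share a node pair. This graph has maximum degree at most six.

Expand the product over subsets of $\mathcal I$. Different connected components of a subset involve disjoint sets of node pairs and are independent. Writing $z_J=\mathbb E\prod_J\chi_{fg}$, we obtain

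$$\mathbb E\prod_{\mathcal I}(1+\chi_{fg})\le\prod_{J\text{ connected}}(1+z_J)\le\exp\Big(\sum_{J\text{ connected}}z_J\Big).$$

Singletons give the main term. A set $\{(f,g),(g,f)\}$ has $z_J\le\gamma^{-2}(\bar ps^2)^2$. Every other connected set of size $t\ge2$ involves at least $\max(3,t/2)$ node pairs, each of which must be an edge of a specified graph. For such a set, $z_J\le\gamma^{-t}(\bar ps)^{\max(3,t/2)}$.

Traversing a spanning tree shows that there are at most $36^t|\mathcal I|$ connected sets of size $t$. Hence the non-singletons contribute $|\mathcal I|\cdot O((\bar ps^2)^2+(\bar ps)^3)=o(|\mathcal I|\bar ps^2)$. ∎

**Lemma 4.** *For each $\xi>0$ there is $\delta_0>0$ such that, w.h.p., every set $U$ with $|U|\le\delta_0n$ and all permutations $\pi,\tau$ of $U$ satisfy*

$$O_U(\pi,\tau):=\sum_{i,j\in U}A_{ij}B_{\pi(i)\tau(j)}\le\xi|U|\log n .$$

*Proof.* Fix $U,\pi,\tau$ with $u=|U|\ge1$. Each summand has mean at most $\bar ps^2$ and shares a node pair with at most six others. If the bound fails, greedy selection gives $\ell=\lceil\xi u\log n/7\rceil$ mutually independent summands equal to one. By Lemma 5, this has probability at most

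$$(eu^2\bar ps^2/\ell)^\ell\le(7eC\delta_0/\xi)^\ell\le n^{-4u},$$

provided $7eC\delta_0/\xi\le e^{-28/\xi}$. There are at most $n^{3u}$ choices of $(U,\pi,\tau)$, and $\sum_{u\ge1}n^{-u}\to0$. ∎

### C. Proof of Proposition 1

Let $S$ and $T$ be the supports of $\pi$ and $\tau$, and let $k=|S|$. Take $\delta_0$ from Lemma 4 with $\xi=\kappa/(6M)$. Choose constants

$$0<\delta_1\le\min\Big(\frac{\delta_0}3,\frac\kappa{2C}\Big),\qquad 0<\delta\le\min\Big(\frac12,\frac{\kappa\delta_1}{MC+1}\Big).$$

For (b), it suffices to show that $F(\pi,\tau)<F(\mathrm{id},\tau)$ whenever $|T|\le\delta n$ and $k>|T|/2$.

**Small supports: $2\le k\le\delta_1n$.** Put

$$N_1=\sum_{i\in S,\,j\notin S}w_{ij}A_{ij}B_{ij},\qquad N_2=\sum_{i\in S,\,j\notin S}w_{ij}A_{ij}B_{\pi(i)j}.$$

The summands of $N_1$ are independent. For $N_2$ we use Lemma 3 and (5). With sums over $i\in S$ and $j\notin S$, this gives

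$$\begin{aligned}\log\mathbb Ee^{-N_1}&\le-s^2\sum p_{ij}\big(1-\sqrt{\hat p_{ij}}\big),\\ \log\mathbb Ee^{N_2}&\le s^2\sum p_{ij}\big(\sqrt{\hat p_{ij}}-\hat p_{ij}\big)+o(k\log n).\end{aligned}$$

Both $N_1$ and $N_2$ are increasing in the independent indicators that generate the parent graph and its two subsamples. By Lemma 6,

$$\log\mathbb Ee^{N_2-N_1}\le-s^2\sum p_{ij}\big(1-\sqrt{\hat p_{ij}}\big)^2+o(k\log n)\le-k\lambda+(C\delta_1+o(1))k\log n .$$

The attributes are independent of the edges. Lemma 1 and (6) therefore give $\mathbb Ee^{\theta Q_\pi+N_2-N_1}\le n^{-(1+3\kappa)k}$ for large $n$. By Markov's inequality and a union bound, w.h.p. all such $\pi\in\mathcal G$ satisfy

$$\theta Q_\pi+N_2-N_1\le-2\kappa k\log n. \tag{8}$$

Now let $|T|<2k$ and $U=S\cup T$. This set is invariant under $\pi$ and $\tau$, and $|U|\le3k\le\delta_0n$. Since $\tau(j)=j$ outside $U$,

$$\begin{aligned}F(\pi,\tau)-F(\mathrm{id},\tau)&=\theta Q_\pi+\sum_{i\in S}\sum_jw_{ij}A_{ij}\big(B_{\pi(i)\tau(j)}-B_{i\tau(j)}\big)\\&\le\theta Q_\pi+N_2-N_1+M\,O_U(\pi,\tau)+M\,O_U(\mathrm{id},\mathrm{id}).\end{aligned}$$

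By (8) and Lemma 4, this is at most $-\kappa k\log n<0$.

**Large supports.** For any sets $S,T$, let $\mathcal P=\{(i,j):i\in S\text{ or }j\in T\}$ and

$$N_*(S,T)=\sum_{\mathcal P}w_{ij}A_{ij}B_{ij}.$$

Grouped by unordered pairs, this is a sum of independent variables in $[0,2M]$ with total variance $O(n\log n)$. Let $\mathcal E$ be the event that $|N_*-\mathbb EN_*|\le n(\log n)^{3/4}$ for all $S,T$. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le4^n\exp(-\Omega(n\sqrt{\log n}))=o(1)$.

For $\pi,\tau\in\mathcal G$ with supports $S,T$, we have

$$F(\pi,\tau)-F(\mathrm{id},\mathrm{id})=\theta Q_\pi+N-N_*(S,T),\qquad N=\sum_{\mathcal P}w_{ij}A_{ij}B_{\pi(i)\tau(j)}.$$

Discard the terms of $N$ with $i=j$ or $\pi(i)=\tau(j)$, which vanish. If $(i,j)\in\mathcal P$ and $\{i,j\}=\{\pi(i),\tau(j)\}$, then $\pi(i)=j$. So terms of this kind contribute at most $Mn$.

Among the remaining terms, only $(i,j)$ and $(j,i)$ can produce the same product $A_fB_g$. After merging them, each coefficient is $w_{ij}$ or $2w_{ij}$, and each node pair occurs at most four times. Use Lemma 3, (5), and the inequality $e^w-1\le(e^{2w}-1)/2$ to get

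$$\log\mathbb Ee^N\le\frac{s^2}2\sum_{\mathcal P}p_{ij}(1-\hat p_{ij})+o(n\log n).$$

For $t\in(0,1]$ we have $\log(1/t)-1+t\ge2(1-\sqrt t)^2$. This follows from $-2\log(1-v)\ge2v+v^2$ with $v=1-\sqrt t$. Since $\mathcal P\supseteq S\times[n]$,

$$\mathbb EN_*(S,T)-\log\mathbb Ee^N\ge\frac{s^2}2\sum_{\mathcal P}p_{ij}\Big(\log\frac1{\hat p_{ij}}-1+\hat p_{ij}\Big)-o(n\log n)\ge k\lambda-o(n\log n).$$

Apply Markov's inequality to $e^{\theta Q_\pi+N}$, using Lemma 1 and (6). For every $t\ge0$,

$$\mathbb P\big(\mathcal E,\ F(\pi,\tau)\ge F(\mathrm{id},\mathrm{id})-t\big)\le\exp\big(t-(1+4\kappa)k\log n+o(n\log n)\big). \tag{9}$$

Taking $\tau=\pi$ and $t=0$, and summing over all $\pi\in\mathcal G$ with $k>\delta n$, proves (a).

To finish (b), let $|T|\le\delta n$. On $\mathcal E$,

$$F(\mathrm{id},\tau)\ge F(\mathrm{id},\mathrm{id})-N_*(\emptyset,T)\ge F(\mathrm{id},\mathrm{id})-t,$$

where $t=MC\delta n\log n+n(\log n)^{3/4}$. Sum (9) over the at most $2n^{\delta n}$ choices of $\tau$ and over all $\pi$ with $k>\delta_1n$. The total is at most

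$$\exp\Big(\big[(MC+1)\delta-4\kappa\delta_1+o(1)\big]n\log n\Big)=o(1).$$

Together with the case of small supports, this proves (b). ∎

### D. Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* Define

$$\phi_-(x,y)=-\frac{\rho\|x-y\|^2}{4(1-\rho)}-\frac d2\log(1-\rho),\qquad\phi_+(x,y)=\frac{\rho\|x+y\|^2}{4(1+\rho)}-\frac d2\log(1+\rho).$$

For $V\sim\mathcal N(\Delta,2I_d)$ and $t<1/4$, we have $\mathbb Ee^{t\|V\|^2}=(1-4t)^{-d/2}e^{t\|\Delta\|^2/(1-4t)}$. Hence, for $u\ne v$,

$$\mathbb Ee^{\phi_\pm(x_u,y_v)}=e^{\pm\rho\|m_u\pm m_v\|^2/4}. \tag{10}$$

The vectors $x_u-y_v$ and $x_u+y_v$ are independent, both for $u=v$ and for $u\ne v$.

*Arbitrary means.* For a true pair, $\phi_-$ has variance $\rho^2d/2\le2\Gamma$ and mean

$$I_-=\frac d2\Big(\log\frac1{1-\rho}-\rho\Big)=\Gamma+\frac d2(\operatorname{artanh}\rho-\rho)\ge\Gamma .$$

Declare a pair compatible if $\phi_-\ge I_--\Gamma^{3/4}$. True pairs pass w.h.p. by Chebyshev's inequality. By (10) and Markov's inequality, false pairs pass with probability at most $e^{-I_-+\Gamma^{3/4}}$. This proves the first claim, with $W_0=\emptyset$.

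*Means $\pm\mu$.* Since $I_-\ge2\Gamma-d/2$, the same rule suffices when $d\le\sqrt\Gamma$. Otherwise let $r=\lceil\Gamma^{1/4}\rceil=o(d)$ and $W_0=\{1,\dots,r+1\}$.

Project all attributes onto the orthogonal complement of $x_1,\dots,x_r$. Given these vectors, the other nodes follow the same model in dimension $d'=d-r$, with projected means $\pm\mu'$. The removed span contains $\mu+\frac1r\sum_{l\le r}\sigma_lz_l$. Hence, w.h.p.,

$$R':=\|\mu'\|^2\le\Big\|\frac1r\sum_{l\le r}\sigma_lz_l\Big\|^2\le\frac{2d}r,\qquad\text{so}\qquad\rho^2R'=o(\Gamma).$$

Let $\hat R$ be the squared norm of the projection of $x_{r+1}$, minus $d'$. It has mean $R'$ and variance $2d'+4R'$, so $\rho|\hat R-R'|\le\Gamma^{2/3}$ w.h.p. Condition on reference vectors that satisfy both bounds.

Put $\Gamma'=\Gamma d'/d$ and compute $\phi_\pm$ from the projected vectors, with $d'$ in place of $d$. Declare a pair compatible if

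$$\phi_-+\phi_+\ge2\Gamma'+\frac{\rho\hat R}{1+\rho}-\Gamma^{3/4}.$$

For a true pair, the left side has mean $2\Gamma'+\rho R'/(1+\rho)$ and variance at most $\rho^2(d'+2R')=O(\Gamma)$. So the pair passes w.h.p. For a false pair, (10) gives $\mathbb Ee^{\phi_-+\phi_+}\le e^{\rho R'}$. Such a pair passes with probability at most

$$\exp\big(-2\Gamma'+\rho^2R'+2\Gamma^{3/4}\big)=e^{-(2-o(1))\Gamma}.\qquad∎$$

*Proof of Proposition 2.* Condition on reference vectors for which the guarantees of Definition 1 hold. We construct a set of *accepted* pairs $(i,j)$ with two properties w.h.p.:

- it contains $n-o(n)$ true pairs $(i,i)$;
- it contains $o(n)$ false pairs with both nodes outside $W_0$.

Let $\tau\in\mathcal G$ maximize the number of accepted pairs $(i,\tau(i))$, which is a linear assignment problem. Comparison with the identity shows that $n-o(n)$ of these pairs are accepted. At most $o(n)+2|W_0|$ of the accepted ones are false, so $|\tau|=o(n)$.

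*Case $\bar p\ge1/\log n$.* Accept $(i,j)$ when $x_i$ and $y_j$ are compatible. Here $n^2\beta=o(n)$, so both properties follow from Markov's inequality.

*Case $\bar p<1/\log n$.* For each $(i,j)$, form the bipartite graph whose edges are the pairs $(u,v)$ for which

$$E_{uv}=\{A_{iu}=B_{jv}=1,\text{ and }x_u,y_v\text{ are compatible}\}$$

occurs. Accept $(i,j)$ if this graph has a matching of size $k_0=\lceil\frac c2\log n\rceil$.

If $i=j$, the events $E_{uu}$ for $u\notin W_0\cup\{i\}$ are independent, and their probabilities sum to at least $(c-o(1))\log n$. The pairs $(u,u)$ form a matching. By Chebyshev's inequality, $(i,i)$ is accepted with probability $1-o(1)$, uniformly in $i$. Markov's inequality gives the first property.

Now let $i\ne j$, and suppose a matching of size $k_0$ exists. Delete its $o(\log n)$ pairs that contain a node of $W_0\cup\{i,j\}$. Each remaining pair shares a node index with at most two others. So we can select $\ell=\lceil k_0/4\rceil$ pairs whose index sets $\{u,v\}$ are disjoint. The corresponding events depend on disjoint sets of node pairs and attributes, so they are mutually independent.

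For $u,v\notin W_0\cup\{i,j\}$ we have $\{i,u\}\ne\{j,v\}$. Separating $u\ne v$ from $u=v$ gives

$$\sum_{u,v}\mathbb P(E_{uv})\le(\bar ps)^2(n^2\beta+n)=n\bar ps^2\,(n\bar p\beta+\bar p)=o(\log n),$$

because $n\bar p\ge c\log n\to\infty$. By Lemma 5, $(i,j)$ is accepted with probability at most $(o(1))^\ell=n^{-\omega(1)}$. Hence w.h.p. no false pair is accepted. ∎

## VIII. Proof of Theorems 3 and 4(ii): Impossibility of Exact Matching in CCSBMs

Both statements follow from one proposition. Its second-moment step adapts the singular value argument of [9]; see also [7].

**Proposition 3.** *In the general model, suppose $n\bar ps^2=O(\log n)$. Let $W$ be a set of $n_0=\lceil n^{1-\epsilon/2}\rceil$ nodes such that exchanging any two of them leaves $(m_i)$ and $(p_{ij})$ unchanged. Suppose that, for $u\in W$,*

$$s^2\sum_jh(p_{uj})+\Gamma\le(1-\epsilon+o(1))\log n .$$

*Then every estimator finds $\pi_*$ with probability $o(1)$, even if it knows $(m_i)$ and $(p_{ij})$.*

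For Theorem 3, condition on $\mu$ and on labels with community sizes $(\frac12+o(1))n$. Use (7) and choose $W$ inside one community. For Theorem 4(ii), choose $W$ inside a block that attains $D$, and use $h(t)\le t$ and $n\bar p\le D/\eta$.

*Proof.* The posterior of a permutation is proportional to its likelihood. We find many transpositions that are at least as likely as the truth.

For $u\in W$, define the records

$$\mathsf X_u=\big(x_u,(A_{uj})_{j\notin W}\big),\qquad\mathsf Y_u=\big(y_u,(B_{uj})_{j\notin W}\big).$$

The pairs $(\mathsf X_u,\mathsf Y_u)$ are i.i.d. Let $\varphi$ be their density with respect to a product measure. The likelihood ratio of the transposition $(u\,v)$ to the identity is the product of

$$L_{uv}=\frac{\varphi(\mathsf X_u,\mathsf Y_v)\,\varphi(\mathsf X_v,\mathsf Y_u)}{\varphi(\mathsf X_u,\mathsf Y_u)\,\varphi(\mathsf X_v,\mathsf Y_v)}$$

and one factor for each $j\in W\setminus\{u,v\}$. The ratio $L_{uv}$ is itself a product of independent factors, one for each $j\notin W$ and one for each attribute coordinate.

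*Edge factors.* For $j\ne u,v$, let $t=p_{uj}$ and put

$$a_j=ts^2(1-2ts+ts^2),\qquad b_j=t^2s^2(1-s)^2 .$$

Then $a_j-b_j=ts^2(1-t)\ge0$. The factor of $j$ equals $b_j/a_j$ with probability $2a_j$, equals $a_j/b_j$ with probability $2b_j$, and equals one otherwise. The first case requires $\{u,j\}$ or $\{v,j\}$ to be an edge of both graphs. The square root of the factor has mean

$$1-2\big(\sqrt{a_j}-\sqrt{b_j}\big)^2=1-2s^2h(t)+o(\bar ps^2).$$

*Attribute factors.* Each coordinate contributes $\exp(-2\rho\zeta\zeta'/(1-\rho^2))$. Here $\zeta$ and $\zeta'$ are the corresponding coordinates of $(x_u-x_v)/\sqrt2$ and $(y_u-y_v)/\sqrt2$, which are standard normals with correlation $\rho$. Multiplying their density by the square root of this factor gives $\sqrt{1-\rho^2}$ times the density of two independent $\mathcal N(0,1-\rho^2)$ variables.

Combining the two computations,

$$H:=\mathbb E\sqrt{L_{uv}}=\exp\Big(-2\Gamma-2s^2\sum_{j\notin W}h(p_{uj})+o(\log n)\Big),\qquad n_0^2H\ge n^{\epsilon-o(1)}. \tag{11}$$

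*First moment.* Define $d\tilde{\mathbb P}=H^{-1}\sqrt{L_{uv}}\,d\mathbb P$. Under $\tilde{\mathbb P}$ the factors remain independent. The logarithm of an attribute factor is symmetric with variance $4\rho^2$. The logarithm of an edge factor takes each of the values $\pm\log(a_j/b_j)$ with the same probability $(2+o(1))\sqrt{a_jb_j}$, and is zero otherwise. (It is identically zero if $b_j=0$.) Its variance is $O(a_j)$, since $\sqrt t\log^2t$ is bounded on $(0,1]$.

Thus, under $\tilde{\mathbb P}$, the variable $\log L_{uv}$ is symmetric with variance $O(\log n)$. It lies in $[0,(\log n)^{2/3}]$ with probability at least $1/3$ for large $n$. Consequently,

$$\mathbb P(L_{uv}\ge1)=H\,\tilde{\mathbb E}\big[L_{uv}^{-1/2}\mathbf 1\{L_{uv}\ge1\}\big]\ge Hn^{-o(1)}. \tag{12}$$

*Second moment.* Let $\Phi$ be the Hilbert–Schmidt operator with kernel $\sqrt\varphi$, and let $\nu_1,\nu_2,\dots$ be its singular values. Writing out the integrals gives

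$$H=\operatorname{tr}\big((\Phi\Phi^*)^2\big)=\sum_l\nu_l^4,\qquad\mathbb E\big[\sqrt{L_{uv}}\mid\mathsf X_u,\mathsf Y_u\big]=\frac{(\Phi\Phi^*\Phi)(\mathsf X_u,\mathsf Y_u)}{\sqrt{\varphi(\mathsf X_u,\mathsf Y_u)}} .$$

For distinct $u,v,v'$, the ratios $L_{uv}$ and $L_{uv'}$ are independent given $(\mathsf X_u,\mathsf Y_u)$. Hence

$$\mathbb P(L_{uv}\ge1,\ L_{uv'}\ge1)\le\mathbb E\sqrt{L_{uv}L_{uv'}}\le\sum_l\nu_l^6\le H^{3/2}. \tag{13}$$

*Conclusion.* Let $W'$ consist of the nodes $u\in W$ with $A_{uj}B_{uj}=0$ for all $j\in W$. This set is independent of the records. Since $n_0\bar ps^2\to0$, we have $|W'|\ge n_0/2$ w.h.p. Condition on such a $W'$. For $u,v\in W'$, every factor with $j\in W\setminus\{u,v\}$ is at least one.

Let $Z$ count the pairs $\{u,v\}\subseteq W'$ with $L_{uv}\ge1$. Disjoint pairs are independent, so (11)–(13) give $\mathbb EZ\to\infty$ and

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le n^{o(1)}\big[(n_0^2H)^{-1}+(n_0^2H)^{-1/2}\big]\to0 .$$

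The posterior mass of $\pi_*$ is at most $1/(Z+1)$, so it tends to zero in probability. For any $\alpha>0$, an estimator succeeds with probability at most $\alpha$ plus the probability that this mass exceeds $\alpha$. Letting $n\to\infty$ and then $\alpha\to0$ completes the proof. ∎

## IX. Proof of Corollaries 1 and 2: Achievability of Exact Community Recovery

We use the merging argument of [1], [3], together with two results for a single data set with noise covariance $I_d$.

- [14, Theorem 8]: In a Gaussian mixture with means $\pm\mu$ and $\|\mu\|^2\ge(1+\epsilon)\big(1+\sqrt{1+2d/(n\log n)}\big)\log n$, a polynomial-time estimator achieves exact community recovery.
- [15, Theorem 4.1]: Consider a contextual block model with uniform labels, $\mu$ uniform on $\|\mu\|^2=R$, edge probabilities $a\log n/n$ and $b\log n/n$, and $R^2/(R+d/n)=c\log n$. Here $a\ne b$ and $c$ are positive constants. If $(\sqrt a-\sqrt b)^2+c>2$, a spectral estimator achieves exact community recovery.

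Theorem 1 or Theorem 2 finds $\pi_*$ w.h.p., within the stated running time. In Corollary 2 we apply Theorem 2 with $\epsilon/2$, using $\Lambda\sim ns^2(p+q)/2$ and $\log(np)=\log\log n+O(1)$.

The vectors $(x_i+y_{\pi_*(i)})/\sqrt{2(1+\rho)}$ form a Gaussian mixture with identity covariance and squared mean norm $2R/(1+\rho)$. The union of the aligned graphs is a block model with edge probabilities $(1-(1-s)^2)p$ and $(1-(1-s)^2)q$. Given the labels, it is independent of these vectors. The two cited results now give the corollaries. ∎

## X. Technical Tools

**Lemma 5 (Disjointness Bound [20]).** *Suppose the probabilities of a finite family of events sum to at most $\nu$. The probability that some $\ell$ mutually independent events of the family all occur is at most $\nu^\ell/\ell!\le(e\nu/\ell)^\ell$.*

This is a union bound over the independent subfamilies of size $\ell$.

**Lemma 6 (Harris's Inequality [21]).** *If $V$ is an increasing function and $V'$ a decreasing function of finitely many independent Bernoulli variables, then $\mathbb E[VV']\le\mathbb EV\,\mathbb EV'$.*

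**Lemma 7 (Partition of a Dense Block Model).** *Consider a graph with two communities of sizes $(\frac12+o(1))n$ and independent edges, with probability $p'$ within communities and $q'\le(1-\gamma)p'$ across. If $\gamma>0$ is constant and $np'^2\to\infty$, the partition can be recovered w.h.p. in polynomial time.*

*Proof.* The argument is standard. For independent edges with probabilities at most $p'$ and $np'\ge\log n$, we have $\|A-\mathbb EA\|=O(\sqrt{np'})$ w.h.p. [22, Theorem 5.2]. So $A-\frac{p'+q'}2\mathbf 1\mathbf 1^\top$ is within $O(\sqrt{np'})$ of $\frac{p'-q'}2\sigma\sigma^\top$ in operator norm.

By the Davis–Kahan theorem, its top unit eigenvector is within $O((np')^{-1/2})$ of $\pm\sigma/\sqrt n$. The signs of this eigenvector therefore misclassify $O(1/p')=o(np')$ nodes. By the Chernoff bound, w.h.p. every node has $\Omega(np')$ more neighbors in its own community than in the other. One round of majority voting then labels all nodes correctly. ∎
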